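# A square-root law for design versus covariate adjustment in randomized block experiments with additive effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates can be balanced before an experiment or adjusted for afterwards. We ask how much balancing can add to the best adjustment when the outcome model may be too large to estimate consistently, and we give a sharp worst-case answer in the design-based framework. Suppose that the treatment effect is additive and that the propensity scores are bounded away from zero and one. Suppose also that the potential outcomes lie within a given distance of a working model that is bounded in mean square and closed under shrinkage toward zero. The model may be sparse, nonlinear and of any dimension. If some design and estimator keep the worst-case mean squared error within a factor $R$ of the oracle variance, then plain stratified randomization with a suitable adjustment keeps it within a factor $R^2+o(1)$. The competing design may be deterministic or response-adaptive, provided that it keeps the group sizes within blocks. The exponent two cannot be lowered. For heterogeneous effects, we prove the same law under balanced complete randomization, for ridge-type working models shared by the two arms and with Lindeberg-type bounds on the unit-level effects. The main proof obtains both an estimator for stratified randomization and a prior that is hard for every design from the ground state of one Schrödinger operator.

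## 1 Introduction

An experimenter with baseline covariates has two opportunities to use them. In the design stage, they can be balanced by blocking, rerandomization or more elaborate allocation rules (Morgan and Rubin, 2012; Wang et al., 2023; Harshaw et al., 2024). In the analysis stage, the remaining imbalance can be removed by regression adjustment (Rosenbaum, 2002; Lin, 2013; Bloniarz et al., 2016). The usual advice is to do both.

First-order theory offers little support for doing both. With a fixed number of covariates, rerandomization does not change the limiting variance of an estimator that adjusts for them (Li and Ding, 2020). Zhu, Liu and Yang (2025) reached the same conclusion for Lasso adjustment in randomized block experiments, with $s=o(\sqrt n/\log p)$ relevant covariates among $p$. Their simulations nevertheless showed a clear gain from rerandomization. These theorems cannot detect such a gain, because their conditions already make the feasible estimator as good as an oracle. The same holds for superpopulation efficiency bounds that cover general designs (Armstrong, 2022). The informative case is the one in which adjustment falls short of the oracle. How much of that shortfall can a better design recover?

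For a normal linear model the answer is classical (see Cox, 1957). If $k$ of $d$ degrees of freedom remain after fitting the covariates, perfect balance improves on randomization followed by least squares by a factor of about $d/k$. Beyond this case, the results known to us restrict at least one side of the comparison. Kallus (2018), Harshaw et al. (2024) and Cytrynbaum (2026) optimize the design for an unadjusted estimator. Lei and Ding (2021), Su et al. (2023) and Lu et al. (2025) study particular adjustments under a fixed design. Sudijono et al. (2026) and Hull (2026) optimize the design and estimator jointly, for bounded outcomes without a covariate model. Kandiros et al. (2026) bound joint minimax rates under interference.

This paper compares the two stages without restricting the estimator or requiring a linear model. We consider additive effects and any bounded working model that is closed under shrinkage. To such a model we attach a number $\rho\ge1$ that generalizes $d/k$. Asymptotically, every design with the prescribed group sizes has worst-case risk at least $\rho$ times the oracle variance, whatever estimator is used. Stratified randomization with a suitable estimator has worst-case risk at most $\rho^2$ times that variance. Thus the design stage can at best replace the variance inflation by its square root. Linear models show that this is sharp. We also specialize the result to sparse models with arbitrary covariates, and prove a version for heterogeneous effects and ridge-type models under balanced complete randomization.

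Section 2 sets up the problem. Section 3 treats additive effects, Section 4 treats heterogeneous effects, and Section 5 discusses limitations. The Supplementary Material contains all proofs.

## 2 Framework and notation

### 2.1 Randomized block experiments

There are $n$ units in $M$ blocks. Block $m$ has $n_{[m]}\ge2$ units, of which $n_{[m]1}$ are to be treated, and $e_{[m]}=n_{[m]1}/n_{[m]}\in(0,1)$. *Stratified randomization* chooses the treated units uniformly within blocks and independently across blocks. It includes paired experiments, and $M=1$ gives complete randomization. The potential outcomes $Y_i(1),Y_i(0)$ and the covariates are fixed. We observe the treatment indicator $Z_i$ and $Y_i=Y_i(Z_i)$, and we estimate $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.

For $y\in\mathbb R^n$ and unit $i$ in block $m$, put
$$
\tilde y_i=\frac{y_i-\bar y_{[m]}}{\sqrt{w_{[m]}}},\qquad w_{[m]}=\frac{n_{[m]}e_{[m]}(1-e_{[m]})}{n_{[m]}-1},
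$$
where $\bar y_{[m]}$ is the block mean. The vectors $\tilde y$ form a space $\mathcal V$ of dimension $d=n-M\ge n/2$. Write $U=\tilde Z$. Under stratified randomization, $U$ has mean zero and identity covariance on $\mathcal V$, and $\|U\|^2=d$. The unadjusted estimator
$$
\hat\tau_{\rm unadj}=U^{\rm T}\tilde Y/d
$$
averages the within-block differences in means with weights $(n_{[m]}-1)/d$.

Let $\theta=\{\tilde Y(1)+\tilde Y(0)\}/2$. The effect is *additive* if $Y_i(1)-Y_i(0)=\tau$ for all $i$, as in Rosenbaum (2002) and Ghosh et al. (2026). In that case
$$
\tilde Y=\theta+\tau U. \tag{1}
$$

### 2.2 General designs

We compare stratified randomization with a large family of designs. At each step, a design chooses an unassigned unit and a treatment for it, and then observes that unit's outcome. Each choice may depend measurably on the covariates, all earlier assignments and outcomes, and a random seed.

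We call a design *eligible* if it always satisfies $\|\tilde Z\|^2\le d$. Every design that treats $n_{[m]1}$ units in each block $m$ is eligible. This covers rerandomization with any criterion and acceptance probability, finer blocking, deterministic allocation and response-adaptive allocation. If all $e_{[m]}=1/2$, every design is eligible.

### 2.3 Working models and variance inflation

A *working model* is a compact set $F\subset\mathcal V$ of candidate fitted vectors, usually built from the covariates. Let $r(x)=\min_{f\in F}\|x-f\|$. For $\sigma>0$, define
$$
\mathcal A=\{\text{populations with an additive effect and } r(\theta)^2\le d\sigma^2\}.
$$
The effect and the block means are unrestricted. The residuals are arbitrary fixed numbers subject only to the bound on their norm, so the working model need not be correct.

An oracle who knows the closest $f\in F$ can use $U^{\rm T}(\tilde Y-f)/d$. Under stratified randomization its variance is $r(\theta)^2/d^2$, with worst-case value $\sigma^2/d$. We therefore define the *variance inflation* of a design over a class $\mathcal P$ as
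$$
\inf_{\hat\tau}\ \sup_{\mathcal P}\ \frac d{\sigma^2}E(\hat\tau-\tau)^2,
$$
where the infimum is over all estimators. Let $R_{\rm sr}(\mathcal P)$ be its value for stratified randomization, and $R_{\rm opt}(\mathcal P)$ its infimum over eligible designs. Designs and estimators may depend on $F$ and $\sigma$.

### 2.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Integrals and derivatives are taken on $\mathcal V\cong\mathbb R^d$, and $G$ is a standard normal vector in $\mathcal V$. Limits are taken as $d\to\infty$. Unless stated otherwise, constants $C$ and terms $o(1)$ are uniform over all block structures, working models and values of $\sigma$ that satisfy the conditions below with given $c$ and $B$.

## 3 Design and adjustment under additive effects

### 3.1 Degrees of freedom of a general working model

For $\omega>0$, let
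$$
\lambda(\omega)=\inf\Big\{\int\big(\|\nabla\phi\|^2+\omega^2r^2\phi^2\big):\ \int\phi^2=1\Big\}. \tag{2}
$$
If $\phi^2$ is viewed as a prior for $\theta$, the first term is a quarter of its total Fisher information and the second penalizes lack of fit. The value $\lambda(\omega)$ is the lowest eigenvalue of the Schrödinger operator $-\Delta+\omega^2r^2$. Its positive normalized eigenfunction $\phi_\omega$ is called the ground state.

If $F$ were a linear subspace of codimension $k$, then (2) would give $\lambda(\omega)=k\omega$. We therefore regard $\lambda(\omega)/\omega$ as the residual degrees of freedom. Define $\omega_*$ and $\rho$ by
$$
\lambda(\omega_*)=2\omega_*^2d\sigma^2,\qquad 
\rho=\frac{d}{\lambda(\omega_*)/\omega_*}=\frac1{2\omega_*\sigma^2}. \tag{3}
$$
Lemma S4 shows that $\omega_*$ exists and is unique under Condition 2 below.

### 3.2 The adjusted estimator

Put $\psi=-\nabla\log\phi_{\omega_*}$. This vector field plays the role of the residual from the working model. With $\delta=\sigma d^{-1/16}$, define
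$$
\psi_\delta(x)=E\,\psi(x+\delta G),\qquad S(t)=U^{\rm T}\psi_\delta(\tilde Y-tU).
$$
By (1), $S(\tau)$ has mean zero under stratified randomization. Following Hodges and Lehmann (1963) and Rosenbaum (2002), we estimate $\tau$ by approximately solving $S(t)=0$. One secant step suffices:
$$
\hat\tau_\psi=\hat\tau_{\rm unadj}+\frac\sigma{\sqrt d}\,
{\rm clip}\bigg\{\frac{S(\hat\tau_{\rm unadj})}{S(\hat\tau_{\rm unadj})-S(\hat\tau_{\rm unadj}+\sigma/\sqrt d)}\bigg\}. \tag{4}
$$
Here clip truncates to $[-\log d,\log d]$, and a ratio with zero denominator is set to zero.

### 3.3 Theoretical properties

**Condition 1.** For a constant $c\in(0,1/2]$, all $e_{[m]}$ lie in $[c,1-c]$.

**Condition 2.** The set $F$ is nonempty, and $tf\in F$ whenever $f\in F$ and $0\le t\le1$. For a constant $B\ge1$, every $f\in F$ satisfies $\|f\|\le B\sigma\sqrt d$.

**Remark 1 (Scope).** Closure under shrinkage holds for linear and sparse linear models, Lasso and kernel balls, Lipschitz and monotone classes, regression trees, and networks with a linear output layer. One takes the closure of the set of fitted vectors and intersects it with the stated ball. There is no condition on the number, moments or correlations of the covariates.

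**Theorem 1 (Square-root law).** *Suppose that Conditions 1 and 2 hold. For the additive-effect class $\mathcal A$,*
$$
\rho-o(1)\ \le\ R_{\rm opt}(\mathcal A)\ \le\ R_{\rm sr}(\mathcal A)\ \le\ \rho^2+o(1),
$$
*where $1\le\rho\le\sqrt2B+2$. The estimator $\hat\tau_\psi$ satisfies the last bound. Consequently,*
$$
R_{\rm sr}(\mathcal A)\le R_{\rm opt}(\mathcal A)^2+o(1). \tag{5}
$$

For example, suppose that the best adjustment under stratified randomization has limiting inflation $1.21$. Then no eligible design can bring the inflation below $1.10$. Also, if any eligible design attains the oracle variance, then stratified randomization attains it too.

The next result shows that the exponent in (5) cannot be lowered.

**Theorem 2 (Sharpness).** *Fix $\alpha\ge1$ and $B\ge1$. Let $M=1$ and $e_{[1]}=1/2$, and let $n\to\infty$ through powers of two. There is a linear subspace whose intersection $F$ with the ball of radius $B\sigma\sqrt d$ satisfies*
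$$
R_{\rm opt}(\mathcal A)\le\alpha,\qquad R_{\rm sr}(\mathcal A)\ge(\alpha^{-2}+B^{-2})^{-1}-o(1).
$$
*The first bound is achieved by a nonadaptive design with the difference in means.*

The second bound tends to $\alpha^2$ as $B$ grows. Thus linear models are the extreme case: at a given value of $R_{\rm opt}$, nonlinearity and response adaptation cannot make the design stage more valuable.

We next consider the sparse working model of Zhu et al. (2025), allowing far more relevant covariates than their theory does.

**Corollary 1 (Sparse adjustment).** *Let $X$ be any $n\times p$ matrix with columns in $\mathcal V$, and let $F=\{X\beta:\|\beta\|_0\le s,\ \|X\beta\|\le B\sigma\sqrt d\}$ with fixed $B\ge 1$. Suppose that Condition 1 holds, $1\le s=o(d)$, $s\le p$ and $\log\binom ps=O(d)$. Along any such sequence,*
$$
R_{\rm sr}(\mathcal A)\le\binom ps^{2/(n-M)}+o(1),\qquad 
\frac{R_{\rm sr}(\mathcal A)}{R_{\rm opt}(\mathcal A)}\le\binom ps^{1/(n-M)}+o(1).
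$$

**Remark 2 (Proof techniques).** Building an estimator from a least informative density goes back to Huber (1964). Eigenvalue problems appear in second-order minimax theory in Bickel (1981) and Sudijono et al. (2026). Here we use the fact that $\|x\|^2-r(x)^2$ is convex for every $F$. By an argument of Brascamp and Lieb (1976), the ground state inherits a pointwise bound on the curvature of its logarithm. This bound limits the information in every assignment, however the assignment was chosen. The eigenvalue equation controls the variance of $\hat\tau_\psi$, and closure under shrinkage links the two bounds.

## 4 Heterogeneous treatment effects

Let $M=1$ and $e_{[1]}=1/2$, so that every design is eligible. Consider the ridge-type model
$$
F=\{X\beta:\|\beta\|^2\le d\sigma^2\},\qquad \|X\|\le B, \tag{6}
$$
where $B\ge1$ is fixed and $X$ has any number of columns in $\mathcal V$. This includes kernel models and places no restriction on leverage scores. Let $\eta=\{\tilde Y(1)-\tilde Y(0)\}/2$, which measures effect heterogeneity, and define
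$$
\mathcal H_\epsilon=\big\{\text{populations with } r(\theta)^2+\|\eta\|^2\le d\sigma^2,\ \ \|\eta\|_\infty\le\epsilon\sigma\sqrt d\big\}.
$$
The first constraint says that $\frac12\sum_{z=0,1}\|\tilde Y(z)-f\|^2\le d\sigma^2$ for one $f\in F$ shared by both arms. The second is a Lindeberg-type condition when $\epsilon\to0$.

Let $K=(a^{-1}I+b^{-1}XX^{\rm T})^{-1}$, with $(a,b)$ chosen to attain
$$
\rho_{\rm h}=\min_{a,b\ge\epsilon}\Big\{a+b+\epsilon^2\sum_i(1-K_{ii})_+\Big\}. \tag{7}
$$
Put $H_{ij}=K_{ij}/\max(K_{ii},1)$ and
$$
\hat\tau_{\rm ridge}=\hat\tau_{\rm unadj}+U^{\rm T}H(\tilde Y-\hat\tau_{\rm unadj}U)/d.
$$
When $K_{ii}\ge1$, the quantity $(Hy)_i$ is a leave-one-out ridge residual. The estimator is therefore a relative of that of Wu and Gagnon-Bartsch (2018).

**Theorem 3.** *Suppose that $M=1$, $e_{[1]}=1/2$ and (6) holds. Fix a sequence $\epsilon\to0$ with $\epsilon\ge d^{-1/4}$. Then*
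$$
R_{\rm opt}(\mathcal H_\epsilon)\ge\rho_{\rm h}-o(1),\qquad 
R_{\rm sr}(\mathcal H_{\epsilon^3})\le\rho_{\rm h}^2+o(1),
$$
*and $\hat\tau_{\rm ridge}$ satisfies the second bound. Consequently, $R_{\rm sr}(\mathcal H_{\epsilon^3})\le R_{\rm opt}(\mathcal H_\epsilon)^2+o(1)$.*

**Remark 3.** The two classes differ only in their Lindeberg constants. With $\epsilon=d^{-1/16}$, both Lindeberg constraints eventually hold whenever $n^{-1}\sum_i(\eta_i/\sigma)^4$ is bounded. The example in Theorem 2 has the form (6), and its proof shows that the exponent two is sharp here as well.

## 5 Discussion

For additive effects and bounded working models closed under shrinkage, the design stage can remove at most half of the logarithm of the limiting variance inflation left by the best adjustment. For some linear models it comes arbitrarily close to doing so. Balancing therefore has real value when the working model is large, and that value is limited by the shortfall of adjustment.

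The results are asymptotic and compare worst cases. A design may gain more at a particular population, or relative to a particular estimator such as the Lasso. The estimator $\hat\tau_\psi$ uses $\sigma$ and a $d$-dimensional ground state, and we have no efficient algorithm for general $F$. By contrast, $\hat\tau_{\rm ridge}$ requires only ridge fits and a two-dimensional convex minimization. We have not proved the law for heterogeneous effects with general nonlinear models, and Theorem 3 does not cover a separate working model for each arm.

# Supplementary Material

Dividing the outcomes and $F$ by $\sigma$ leaves $\rho$, $\rho_{\rm h}$ and the variance inflations unchanged. We take $\sigma=1$ throughout and assume that $d$ is large.

## A Some preliminary results

### A.1 Moments under stratified randomization

**Lemma S1.** *Suppose that Condition 1 holds. Under stratified randomization, for all $v\in\mathcal V$, $t>0$ and linear maps $A$ on $\mathcal V$,*
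$$
P(|v^{\rm T}U|>t\|v\|)\le2e^{-ct^2/8},\qquad E(U^{\rm T}AU-{\rm tr}A)^2\le C\|A\|_{\rm F}^2 .
$$
*In particular, $E|v^{\rm T}U|^j\le(Cj)^{j/2}\|v\|^j$ for $j\ge1$.*

*Proof.* Theorem S1 of Zhu et al. (2025) states that, for numbers $a_i$ centered within blocks,
$$
P\Big(\frac1n\sum_m\sum_{i\in[m]}\frac{Z_ia_i}{e_{[m]}}\ge t\Big)\le\exp\Big\{-\frac{n^2t^2}{4\sum_m\sum_{i\in[m]}a_i^2/e_{[m]}^2}\Big\}.
$$
Take $a_i=\pm ne_{[m]}v_i/\sqrt{w_{[m]}}$ and use $c/2\le w_{[m]}\le1/2$ to obtain the first bound.

For the second bound, we may assume that $A$ is symmetric, and we extend it by zero on $\mathcal V^\perp$. Write $A_{ml}$ for its blocks and $U_m$ for the blocks of $U$. By independence, $\sum_{m\ne l}U_m^{\rm T}A_{ml}U_l$ has variance $2\sum_{m\ne l}\|A_{ml}\|_{\rm F}^2$ and is uncorrelated with the diagonal terms. The diagonal terms are independent of one another.

It remains to treat one block of size $N$. Let $Q=A_{mm}$ and $h=\sqrt{w_{[m]}}\,U_m$. Join two assignments if they differ by exchanging a treated and a control unit. The Laplacian of this graph has smallest positive eigenvalue $N$ (Diaconis and Shahshahani, 1987). Exchanging treated unit $i$ with control unit $j$ changes $h^{\rm T}Qh$ by
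$$
2\{(Qh)_j-(Qh)_i\}+Q_{ii}+Q_{jj}-2Q_{ij}.
$$
The squares of these changes sum to at most $8N\|Qh\|^2+8N\|Q\|_{\rm F}^2$. Since $E\|Qh\|^2=w_{[m]}\|Q\|_{\rm F}^2$, the spectral gap gives
$$
{\rm var}(h^{\rm T}Qh)\le\frac{8N(w_{[m]}+1)}{2N}\|Q\|_{\rm F}^2\le6\|Q\|_{\rm F}^2 .
$$
Divide by $w_{[m]}^2$ and sum over blocks. ∎

### A.2 Linearization of the estimator

The next lemma applies to (4) for a general field $\psi$.

**Lemma S2.** *Suppose that Condition 1 holds, the effect is additive and $\|\theta\|\le(B+1)\sqrt d$. Let $\psi:\mathcal V\to\mathcal V$ be measurable with at most linear growth, and put*
$$
q=E\|\psi(\theta+\delta G)\|^2,\qquad D={\rm div}\,\psi_\delta(\theta).
$$
*If $D\ge b_0\sqrt{dq}>0$, then under stratified randomization*
$$
d\,E\big\{\hat\tau_\psi-\tau-U^{\rm T}\psi_\delta(\theta)/D\big\}^2\le C(\log d)^6d^{-1/4},
$$
*where $C$ depends only on $c$, $B$ and $b_0$.*

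*Proof.* Multiplying $\psi$ by a positive constant changes neither $\hat\tau_\psi$ nor $\psi_\delta(\theta)/D$, so assume $q=1$. Let $L=\log d$ and $b=D/\sqrt d\ge b_0$. Define
$$
g(x)=U^{\rm T}\psi_\delta(\theta+xU/\sqrt d),\qquad 
\Xi=\sup_{|x|\le L}|g(x)-g(0)-bx|.
$$

**Step 1 (The score is nearly linear).** Fix an orthonormal basis of $\mathcal V$. Let $a_\nu\in\mathcal V$ be the coefficients of $\psi(\theta+\delta G)$ in the orthonormal Hermite basis, indexed by multi-indices $\nu$. Then $\sum_\nu\|a_\nu\|^2=1$, and the Hermite generating function gives
$$
\psi_\delta(\theta+\delta v)=E\big\{\psi(\theta+\delta G)e^{v^{\rm T}G-\|v\|^2/2}\big\}=\sum_\nu\frac{a_\nu v^\nu}{\sqrt{\nu!}}.
$$
Hence
$$
g(x)=\sum_{j\ge0}\Big(\frac{x}{\delta\sqrt d}\Big)^j\frac{p_j(U)}{\sqrt{j!}},\qquad 
p_j(u)=\sum_{|\nu|=j}\sqrt{\frac{j!}{\nu!}}\;u^\nu\,u^{\rm T}a_\nu .
$$
The term $p_1(U)$ is a quadratic form with trace $\delta D$ and Frobenius norm at most one. By Lemma S1, $\|p_1(U)-\delta D\|_{L^2}\le C$.

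For $j\ge2$, let $\Phi_j(u)=(\sqrt{j!/\nu!}\,u^\nu u)_{|\nu|=j}$. Then $\langle\Phi_j(u),\Phi_j(u')\rangle=(u^{\rm T}u')^{j+1}$, and $p_j(u)$ is the inner product of $\Phi_j(u)$ with a fixed vector of norm at most one. If $U'$ is an independent copy of $U$, then
$$
\{Ep_j(U)^2\}^2\le\|E\,p_j(U)\Phi_j(U)\|^2
=E\{p_j(U)p_j(U')(U^{\rm T}U')^{j+1}\}.
$$
Use $2|p_j(U)p_j(U')|\le p_j(U)^2+p_j(U')^2$, the identity $\|U\|^2=d$ and Lemma S1. This gives
$$
Ep_j(U)^2\le\{C(j+1)d\}^{(j+1)/2}\le C_1^{2j}\,j!\,d^{(j+1)/2}.
$$
Since $\delta=d^{-1/16}$, summing the series yields
$$
\|\Xi\|_{L^2}\le\frac{CL}{\delta\sqrt d}+d^{1/4}\sum_{j\ge2}\Big(\frac{C_1L}{\delta d^{1/4}}\Big)^j\le CL^2d^{-1/8}. \tag{S1}
$$

**Step 2 (The secant step).** Let $\xi=\sqrt d(\hat\tau_{\rm unadj}-\tau)=U^{\rm T}\theta/\sqrt d$ and $\zeta=g(0)/b$. Both have uniformly sub-Gaussian tails by Lemma S1, because $\|\psi_\delta(\theta)\|\le1$. The ratio in (4) is
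$$
\frac{g(-\xi)}{g(-\xi)-g(-\xi-1)}.
$$
Let $\mathcal E$ be the event that $|\xi|\le L/4$, $|\zeta|\le L/4$ and $\Xi\le b_0/20$. On $\mathcal E$, the numerator is within $\Xi$ of $b(\zeta-\xi)$ and the denominator is within $2\Xi$ of $b$. The ratio is therefore within $(1+L)\Xi/(0.9b_0)\le L/2$ of $\zeta-\xi$. It is not clipped, and
$$
|\sqrt d(\hat\tau_\psi-\tau)-\zeta|\le CL\,\Xi\quad\text{on }\mathcal E .
$$
Off $\mathcal E$, the same difference is at most $L+|\xi|+|\zeta|$. Also $P(\mathcal E^c)\le CE\Xi^2+4e^{-L^2/C}$. The sub-Gaussian tails now bound the mean square of the difference by $CL^2(E\Xi^2+e^{-L^2/C})$. Apply (S1). ∎

### A.3 A lower bound valid for adaptive designs

Adaptive assignment does not affect posterior distributions. To see this, fix the seed and let $Y^z$ be the outcome vector under the fixed assignment $z$. Let $E_z$ be the set of vectors $y$ for which the design produces $z$ when each unit $i$ responds with $y_i$. Induction over the steps gives $\{Z=z\}=\{Y^z\in E_z\}$. Under any prior on populations, the posterior given the seed, $Z=z$ and $Y=y$ is therefore the conditional law given $Y^z=y$.

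**Lemma S3.** *Fix a design, and a prior that gives probability at least $1-\gamma$ to a class $\mathcal P$. Suppose that, with probability at least $1-\gamma$, the posterior of $\tau$ has a positive density $p$ such that $\log p(t)+\kappa t^2/2$ is convex, where $\kappa>0$ is fixed. Then every estimator satisfies*
$$
\sup_{\mathcal P}E(\hat\tau-\tau)^2\ge\kappa^{-1}\big\{E\min(N^2,\gamma^{-1/2})-2\gamma^{1/2}\big\},\qquad N\sim N(0,1).
$$
*The term in braces tends to one as $\gamma\to0$.*

*Proof.* Condition on data for which the convexity holds, and on any randomization in $\hat\tau$. The density of $\tau-\hat\tau$ has the form $e^{-\kappa t^2/2+h(t)}$ with $h$ convex. The function $e^{h(t)}+e^{h(-t)}$ is even and convex, so it is nondecreasing for $t\ge0$. Thus $|\tau-\hat\tau|$ has a nondecreasing likelihood ratio relative to $|N|/\sqrt\kappa$, and it is stochastically larger.

The prior mean of $\min\{\kappa(\hat\tau-\tau)^2,\gamma^{-1/2}\}$ is therefore at least $E\min(N^2,\gamma^{-1/2})-\gamma^{1/2}$. Populations outside $\mathcal P$ contribute at most $\gamma^{1/2}$ to this mean. ∎

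### A.4 Properties of the ground state

The potential $\omega^2r^2$ is nonnegative, locally Lipschitz and tends to infinity. The operator $T_\omega=-\Delta+\omega^2r^2$ therefore has discrete spectrum, and its lowest eigenvalue is simple with a strictly positive eigenfunction (Reed and Simon, 1978, Theorems XIII.47 and XIII.67). Elliptic regularity gives $\phi_\omega\in C^2$. By the Feynman–Kac formula, the kernel of $e^{-tT_\omega}$ is dominated by the heat kernel. Hence $e^{-T_\omega}$ maps $L^2$ boundedly into $L^\infty$, and $\phi_\omega$ is bounded.

**Lemma S4.** *Suppose that Condition 2 holds.*

*(i) The function $\lambda(\omega)/\omega$ is nonincreasing. Equation (3) has a unique solution, and $1\le\rho\le\sqrt2B+2$.*

*(ii) For every $\omega>0$, the function $\log\phi_\omega(x)+\omega\|x\|^2/2$ is convex.*

*(iii) Let $\epsilon=d^{-1/4}$ and $\omega=(1+\epsilon)\omega_*$. Under the density $\phi_\omega^2$, the event $\{r>(1+\epsilon)\sqrt d\}$ has probability at most $\rho^2/d$.*

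*(iv) The field $\psi=-\nabla\log\phi_{\omega_*}$ has at most linear growth, and*
$$
{\rm div}\,\psi=\|\psi\|^2+\omega_*^2(2d-r^2). \tag{S2}
$$

*Proof.* (i) Substituting $y=\sqrt\omega\,x$ in (2) shows that $\lambda(\omega)/\omega$ is the lowest eigenvalue of $-\Delta+{\rm dist}(y,\sqrt\omega F)^2$. The sets $\sqrt\omega F$ increase with $\omega$ by Condition 2, so this eigenvalue is nonincreasing. The function $\lambda$ is positive, and it is continuous because it is concave in $\omega^2$. Hence $\lambda(\omega)/\omega=2\omega d$ has exactly one solution.

Since $0\in F$, we have $r(x)\le\|x\|$. The lowest eigenvalue of $-\Delta+\omega^2\|x\|^2$ is $\omega d$, so $\lambda(\omega)\le\omega d$ and $\rho\ge1$. For $\phi=\phi_{\omega_*}$, equation (3) gives $\int\|\nabla\phi\|^2\le2\omega_*^2d$ and $\int r^2\phi^2\le2d$. Integrating by parts and using $\|x\|\le r(x)+B\sqrt d$,
$$
d=-2\int\phi\,x^{\rm T}\nabla\phi\le2\,(\sqrt2+B)\sqrt d\cdot\omega_*\sqrt{2d}.
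$$
This gives $\rho\le\sqrt2B+2$.

(ii) Write $\omega^2r(x)^2=\omega^2\|x\|^2-h(x)$, where $h(x)=\omega^2\max_{f\in F}(2f^{\rm T}x-\|f\|^2)$ is convex. Let $g(x)=e^{-\omega\|x\|^2/2}$. The Feynman–Kac and Girsanov formulas give
$$
\frac{(e^{-tT_\omega}g)(x)}{g(x)}=e^{-t\omega d}\,E\exp\int_0^th(e^{-2\omega s}x+O_s)\,{\rm d}s,
$$
where $O$ is the Ornstein–Uhlenbeck process with generator $\Delta-2\omega x^{\rm T}\nabla$, started at zero. For each path, the exponent is convex in $x$. By Hölder's inequality, the logarithm of the right side is convex.

As $t\to\infty$, the function $e^{t\lambda(\omega)}e^{-tT_\omega}g$ converges in $L^2$ to a positive multiple of $\phi_\omega$. Applying $e^{-T_\omega}$ once more makes the convergence uniform. Convexity passes to the limit.

(iii) We use a localization argument in the manner of Agmon (1982). Let $\Gamma=\omega^2-\omega_*^2\ge2\epsilon\omega_*^2$. By (i),
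$$
\lambda(\omega)-\lambda(\omega_*)\le\epsilon\lambda(\omega_*)=2\epsilon\omega_*^2d\le\Gamma d .
$$
Let $\phi=\phi_\omega$ and $\chi=\min\{1,(r-\sqrt d)_+/(\epsilon\sqrt d)\}$. Test the eigenvalue equation against $\chi^2\phi$, and then apply (2) at $\omega_*$ to $\chi\phi$:
$$
\int\|\nabla\chi\|^2\phi^2
=\int\Big[\|\nabla(\chi\phi)\|^2+\{\omega^2r^2-\lambda(\omega)\}\chi^2\phi^2\Big]
\ge\Gamma\int(r^2-d)\chi^2\phi^2 .
$$
The left side is at most $1/(\epsilon^2d)$. The function $(r^2-d)\chi^2$ is nonnegative, and it is at least $2\epsilon d$ on the event in question. The probability of that event is thus at most $1/(4\epsilon^4\omega_*^2d^2)=\rho^2/d$.

(iv) Let $u=-\log\phi_{\omega_*}$, which is bounded below. By (ii),
$$
u(x+v)\le u(x)+v^{\rm T}\nabla u(x)+\omega_*\|v\|^2/2 .
$$
Taking $x=0$ shows that $u$ grows at most quadratically. Minimizing over $v$ gives $\|\nabla u\|^2\le2\omega_*(u-\inf u)$, so $\psi=\nabla u$ grows at most linearly. Finally, $\Delta\phi_{\omega_*}/\phi_{\omega_*}=\|\nabla u\|^2-\Delta u$, and (S2) follows from the eigenvalue equation and (3). ∎

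## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Step 1 (Lower bound for every eligible design).** Take $\epsilon$ and $\omega$ as in Lemma S4(iii). Draw $\theta$ from the density $\pi(x)\propto\phi_\omega\{(1+\epsilon)x\}^2$. Independently, draw $\tau$ and the $M$ block means of $Y(0)$ as independent $N(0,M+1)$ variables. These determine a population with an additive effect.

Closure under shrinkage gives $r\{x/(1+\epsilon)\}\le r(x)/(1+\epsilon)$. By Lemma S4(iii), the population lies in $\mathcal A$ with probability at least $1-\rho^2/d$.

By Section A.3, the posterior density of $\tau$ at $t$, given $Z=z$ and $Y=y$, is proportional to
$$
\pi(\tilde y-t\tilde z)\exp\Big\{-\frac{t^2+\sum_m(\bar y_{[m]}-t\bar z_{[m]})^2}{2(M+1)}\Big\}.
$$
We have $\|\tilde z\|^2\le d$ and $0\le\bar z_{[m]}\le1$. By Lemma S4(ii), this density satisfies the convexity condition of Lemma S3 with
$$
\kappa=2(1+\epsilon)^2\omega d+1=(1+\epsilon)^3d/\rho+1 .
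$$
Since $\rho$ is bounded, Lemma S3 gives $R_{\rm opt}(\mathcal A)\ge\rho-o(1)$.

**Step 2 (Upper bound under stratified randomization).** Fix a population in $\mathcal A$, so that $\|\theta\|\le(B+1)\sqrt d$. Let $q$ and $D$ be as in Lemma S2. Here $q>0$, because $\phi_{\omega_*}$ is not constant. If $f\in F$ is closest to $\theta$, then
$$
E\,r(\theta+\delta G)^2\le E\|\theta+\delta G-f\|^2\le d(1+\delta^2).
$$
The growth bound in Lemma S4(iv) allows us to exchange divergence and Gaussian smoothing. By (S2),
$$
D\ge q+\omega_*^2d(1-\delta^2)\ge2\omega_*\sqrt{qd(1-\delta^2)}=\rho^{-1}\sqrt{qd(1-\delta^2)}.
$$
Lemma S2 therefore applies with a constant $b_0$ that depends only on $B$. Its leading term satisfies
$$
d\,E\{U^{\rm T}\psi_\delta(\theta)/D\}^2=\frac{d\|\psi_\delta(\theta)\|^2}{D^2}\le\frac{dq}{D^2}\le\frac{\rho^2}{1-\delta^2}.
$$
Hence $d\,E(\hat\tau_\psi-\tau)^2\le\rho^2+o(1)$, uniformly over $\mathcal A$.

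The middle inequality holds because stratified randomization is eligible. Inequality (5) follows because $\rho$ is bounded. ∎

### B.2 Proof of Theorem 2

The $d=n-1$ nonconstant columns of the Sylvester–Hadamard matrix are balanced sign vectors and form an orthogonal basis of $\mathcal V$. Let $\Pi$ be the projection onto the span of $k=\lceil d/\alpha\rceil$ of them. Put
$$
F=\{f\in\mathcal V:\Pi f=0,\ \|f\|\le B\sqrt d\}.
$$

Choose $2Z-1$ uniformly from these $k$ columns and their negatives. Then $E\,UU^{\rm T}=(d/k)\Pi$, and
$$
d\,E(\hat\tau_{\rm unadj}-\tau)^2=\|\Pi\theta\|^2/k\le r(\theta)^2/k\le\alpha .
$$
For balanced assignments, the identity $\hat\tau_{\rm unadj}-\tau=U^{\rm T}\theta/d$ holds with arbitrary effects. This bound therefore also holds over $\mathcal H_\epsilon$, as used in Remark 3.

For complete randomization, use the prior
$$
\theta=(1+d^{-1/4})^{-1}\big\{\sqrt{d/k}\;\Pi G+B(I-\Pi)G\big\},
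$$
with $\tau$ and the mean of $Y(0)$ drawn as in Section B.1. By Chebyshev's inequality, $\|\Pi\theta\|^2\le d$ and $\|(I-\Pi)\theta\|^2\le B^2d$ with probability tending to one. The population then lies in $\mathcal A$. The posterior of $\tau$ is normal with precision at most
$$
(1+d^{-1/4})^2\big\{(k/d)\|\Pi U\|^2+d/B^2\big\}+1 .
$$
Lemma S1 gives $\|\Pi U\|^2=k+O_p(\sqrt d)$. Apply Lemma S3 with $\kappa=d\{\alpha^{-2}+B^{-2}+o(1)\}$. ∎

### B.3 Proof of Corollary 1

For $\int\phi^2=1$ and $t>0$, the Euclidean logarithmic Sobolev inequality (Lieb and Loss, 2001, Theorem 8.14) states that
$$
t\int\|\nabla\phi\|^2\ge\int\phi^2\log\phi^2+d+\frac d2\log(\pi t).
$$
Combining it with the nonnegativity of relative entropy gives
$$
t\lambda(\omega_*)\ge d+\frac d2\log(\pi t)-\log\int e^{-t\omega_*^2r^2}. \tag{S3}
$$
Set $N=\binom ps$, $t=N^{1/d}/\omega_*$, $a=t\omega_*^2$ and $\gamma=s/d\le1/2$. The number $a$ is bounded, because $\omega_*\le1/2$.

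The set $F$ is a union of $N$ centered balls of radius $B\sqrt d$, each in a subspace of dimension at most $s$. For $u\ge0$, we have $(u-B\sqrt d)_+^2\ge\gamma u^2-2\gamma B^2d$. Integrating separately over each subspace and its orthogonal complement gives
$$
\int e^{-ar^2}\le N(\pi/a)^{d/2}\gamma^{-s/2}e^{2a\gamma B^2d}=N(\pi/a)^{d/2}e^{o(d)}.
$$
Substitution in (S3) yields $t\lambda(\omega_*)\ge d-o(d)$, that is, $\rho\le N^{1/d}+o(1)$. By Theorem 1, $R_{\rm sr}\le\rho^2+o(1)$ and $R_{\rm sr}/R_{\rm opt}\le\rho+o(1)$. ∎

### B.4 Proof of Theorem 3

Here $d=n-1$ and $w=w_{[1]}=n/(4d)$. We use the ridge identity
$$
y^{\rm T}Ky=\min_\beta\{a\|y-X\beta\|^2+b\|\beta\|^2\}. \tag{S4}
$$
It shows that $0\preceq K\preceq aI$, and that each $K_{ii}$ is concave and homogeneous of degree one in $(a,b)$. The choice $(a,b)=(2,2B^2)$ gives $K\succeq I$, so $\rho_{\rm h}\le2+2B^2$.

**Step 1 (Duality).** For $v\in[0,\epsilon^2d]^n$, define
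$$
\Psi(a,b,v)=a+b+d^{-1}\sum_iv_i(1-K_{ii}).
$$
This function is convex in $(a,b)$ and affine in $v$. Its maximum over $v$ is the objective in (7). Restrict $(a,b)$ to $[\epsilon,3+2B^2]^2$. By the minimax theorem, some $v$ forms a saddle point with the minimizer $(a,b)$ in (7). The upper constraints on $a$ and $b$ are inactive.

Let $\xi$ have independent $N(0,v_i)$ coordinates, and let $\hat\beta$ attain (S4) at $y=\xi$. Put
$$
A_1=E\|\xi-X\hat\beta\|^2/d,\qquad A_2=E\|\hat\beta\|^2/d .
$$
Then $\partial_a\Psi=1-A_1$ and $\partial_b\Psi=1-A_2$. Optimality gives $A_1\le1$ and $A_2\le1$, with equality unless the corresponding variable equals $\epsilon$. Writing $\bar v=d^{-1}\sum_iv_i$, we have $\rho_{\rm h}=a(1-A_1)+b(1-A_2)+\bar v$. Hence
$$
\rho_{\rm h}-2\epsilon\le\bar v\le\rho_{\rm h}. \tag{S5}
$$

**Step 2 (Lower bound for every design).** By (S4), both $\|\xi-X\hat\beta\|^2$ and $\|\hat\beta\|^2$ have the form $\xi^{\rm T}A\xi$ with $0\preceq A\preceq(C/\epsilon)I$. Each has mean at most $d$, and therefore variance at most $2\|A\|d\max_iv_i\le C\epsilon d^2$. With probability tending to one, both are at most $(1+\epsilon^{1/4})d$.

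Draw $t\sim N(0,\epsilon^{-1/2}/d)$ independently of $\xi$. Put $\gamma=(1+\epsilon^{1/4}+\rho_{\rm h}\epsilon)^{-1/2}$ and
$$
Y_i(z)=\gamma\sqrt w\,\{\xi_i+(2z-1)tv_i\}.
$$
Then $\theta$ and $\eta$ are the centered versions of $\gamma\xi$ and $\gamma tv$. With probability tending to one, $|t|\le(\epsilon d)^{-1/2}$. In that case $\|\eta\|^2\le\gamma^2\rho_{\rm h}\epsilon d$ and $\|\eta\|_\infty\le\epsilon^{3/2}\sqrt d$. Comparing $\theta$ with $f=\gamma X\hat\beta$ shows that the population lies in $\mathcal H_\epsilon$ with probability tending to one.

Whichever treatment it receives, unit $i$ contributes precision $v_i$ about $t$. By Section A.3, the posterior of $t$ is normal with precision $d(\bar v+\epsilon^{1/2})$ under every design. Since $\tau=2\gamma\sqrt w\,t\,d\bar v/n$, its posterior variance multiplied by $d$ is
$$
\gamma^2\,\frac dn\,\frac{\bar v^2}{\bar v+\epsilon^{1/2}}\ge\bar v-o(1).
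$$
If $\bar v>0$, Lemma S3 and (S5) give $R_{\rm opt}(\mathcal H_\epsilon)\ge\rho_{\rm h}-o(1)$. If $\bar v=0$, this bound follows from (S5) alone.

**Step 3 (Error decomposition under complete randomization).** Fix a population in $\mathcal H_{\epsilon^3}$. Let $W=2Z-1$, so that $U=\sqrt{d/n}\,W$, and let $J=H-I$. Write $W\circ\eta$ for the coordinatewise product. Direct calculation gives
$$
\tilde Y=\theta+\tau U+W\circ\eta-\mathbf 1\,W^{\rm T}\eta/n,\qquad \hat\tau_{\rm unadj}-\tau=U^{\rm T}\theta/d .
$$
Therefore
$$
d(\hat\tau_{\rm ridge}-\tau)=U^{\rm T}H\theta+U^{\rm T}J(W\circ\eta)
-\frac{(U^{\rm T}J\mathbf 1)(W^{\rm T}\eta)}n-\frac{(U^{\rm T}JU)(U^{\rm T}\theta)}d . \tag{S6}
$$
We have $\|J\|\le C$ and $\sum_i|J_{ii}|=\sum_i(1-K_{ii})_+\le\rho_{\rm h}\epsilon^{-2}\le C\sqrt d$.

By Lemma S1, the third term in (S6) is $O(1)$ in $L^2$. The same lemma gives $\|U^{\rm T}JU\|_{L^2}\le C\sqrt d$. Since $|U^{\rm T}JU|\le Cd$, its $L^4$ norm is $O(d^{3/4})$, and the fourth term is $O(d^{1/4})$ in $L^2$. The diagonal of $J$ contributes at most $\|\eta\|_\infty\sum_i|J_{ii}|\le\rho_{\rm h}\epsilon\sqrt d$ to the second term.

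Up to an error of $o(\sqrt d)$ in $L^2$, (S6) thus equals
$$
U^{\rm T}H\theta+\sqrt{d/n}\;W^{\rm T}QW,\qquad 
Q_{ij}=\tfrac12(H_{ij}\eta_j+H_{ji}\eta_i)\,1\{i\ne j\}.
$$
These two terms are uncorrelated, because $W$ and $-W$ have the same distribution.

**Step 4 (Variance bound).** By (S4),
$$
E(U^{\rm T}H\theta)^2\le\|K\theta\|^2\le a\,\theta^{\rm T}K\theta\le a^2r(\theta)^2+abd .
$$
For distinct indices, $EW_iW_j=-1/(n-1)$ and $EW_iW_jW_kW_l=3/\{(n-1)(n-3)\}$. Hence
$$
E(W^{\rm T}QW)^2=2\|Q\|_{\rm F}^2-\frac{4(\|Q\mathbf 1\|^2-\|Q\|_{\rm F}^2)}{n-1}
+\frac{3\{(\mathbf 1^{\rm T}Q\mathbf 1)^2-4\|Q\mathbf 1\|^2+2\|Q\|_{\rm F}^2\}}{(n-1)(n-3)}.
$$
Since $K^2\preceq aK$,
$$
\|Q\|_{\rm F}^2\le\sum_j\eta_j^2\sum_{i\ne j}K_{ij}^2\le\sum_j\eta_j^2(aK_{jj}-K_{jj}^2)\le a^2\|\eta\|^2/4 .
$$
Also $|\mathbf 1^{\rm T}Q\mathbf 1|\le C\sqrt n\,\|\eta\|\le Cn$. It follows that $E(W^{\rm T}QW)^2\le a^2\|\eta\|^2/2+O(1)$.

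Using $r(\theta)^2+\|\eta\|^2\le d$ and $a+b\le\rho_{\rm h}$, we conclude that, uniformly over $\mathcal H_{\epsilon^3}$,
$$
d\,E(\hat\tau_{\rm ridge}-\tau)^2\le a^2+ab+o(1)\le\rho_{\rm h}^2+o(1).
$$
The final assertion of the theorem follows because $\rho_{\rm h}$ is bounded. ∎
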